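\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\q{\boldsymbol{q}}
\def\s{\boldsymbol{s}}
\def\e{\boldsymbol{e}}
\def\z{\boldsymbol{z}}
\def\A{\mathbf{A}}
\def\W{\mathbf{W}}
\def\K{\mathbf{K}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\I{\mathbf{I}}

\begin{document}

\title{Convergence of plug-and-play ISTA\\ with kernel denoisers, without eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Plug-and-play ISTA (PnP-ISTA) restores an image by alternating a gradient step with a denoiser. Gavaskar and Chaudhury showed that, for linear inverse problems and kernel denoisers such as nonlocal means, the iterates converge for small step sizes if a certain dominance condition holds on the denoising windows. Their proof locates the eigenvalues of the iteration matrix with Gershgorin disks. A later proof, for primitive denoisers, uses Perron--Frobenius theory and analytic perturbation of eigenvalues. We prove the full theorem in a few lines by asking what the iteration matrix does to an image with pixel values $\pm1$. The argument uses neither eigenvalues nor continuity, and it gives an explicit range of step sizes. For the windows used in practice, a second proof of the same length, which tests only the constant image, also removes the dominance condition.
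\end{abstract}

\section{Introduction}
\label{sec:intro}

In inpainting, deblurring and superresolution, an image is estimated from noisy linear measurements $\y$, classically by solving
\begin{equation}
\label{eq:prob}
\min_{\x \in \mathbb{R}^n} \ \ \frac12 \lVert \A\x-\y \rVert_2^2 + g(\x),
\end{equation}
with $\A$ the measurement matrix and $g$ a regularizer. ISTA does this by alternating a gradient step on the first term with the proximal map of the second. Plug-and-play (PnP) methods \cite{Venkat,Sreehari} put a denoiser in the place of the proximal map. The resulting iteration need not minimize anything, so its convergence requires a separate proof. Convex optimization supplies one when the denoiser is itself the proximal map of a convex function \cite{Sreehari}. This does not cover standard nonlocal means (NLM) \cite{Buades} and other kernel denoisers \cite{Milanfar}, whose matrices are not symmetric.

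Gavaskar and Chaudhury \cite[Theorem 4]{GC} proved that PnP-ISTA with a kernel denoiser converges for all small step sizes, under a dominance condition on the denoising windows. They follow the two real endpoints of each Gershgorin disk as the step size varies, and then apply the spectral radius criterion. Banerjee and Chaudhury \cite{BC} removed the dominance condition for primitive denoisers by differentiating the Perron eigenvalue with respect to the step size. These are the two earlier proofs known to us. Contraction and averagedness arguments in quadratic norms are also available, but they concern symmetric denoisers or inpainting \cite{ACK}, or an algorithm with a rescaled gradient \cite{Nair,Sinha}. This leaves the following questions:

(i) Does the theorem of \cite{GC} need spectral theory at all?\\
\indent (ii) What does its dominance condition mean, and is there an elementary reason why NLM can do without it?

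\textbf{Contributions}. We answer both by applying the iteration matrix to very simple images.\\
\indent (i) Using images with values $\pm1$, we prove the theorem of \cite{GC} in full, with an explicit bound on the step size (Theorem \ref{thm:main}).\\
\indent (ii) Using the constant image, we prove the extension to primitive denoisers found in \cite{BC} (Theorem \ref{thm:primitive}).

The convergence statements belong to \cite{GC} and \cite{BC}; our contribution is the proofs and the explicit bound. The underlying devices are classical. Checking a linear system on the vertices of a polytope is standard in control \cite{Blanchini}, and passing to a positive power of a matrix with some negative entries is the theme of the literature on eventual positivity \cite{Noutsos,Tudisco}.

\textbf{Organization}. We fix the setting in \S\ref{sec:problem} and state the theorems in \S\ref{sec:results}. In \S\ref{sec:disc} we compare with the earlier proofs and examine the step size bound. We conclude in \S\ref{sec:conc}, and give the proofs in \S\ref{sec:proofs}.

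\section{Problem statement}
\label{sec:problem}

The setting is that of \cite{GC}. A kernel denoiser is a fixed matrix $\W \in \mathbb{R}^{n\times n}$, obtained by dividing each row of a symmetric nonnegative matrix $\K$ by its sum. It replaces pixel $i$ by a weighted average over a set of pixels $\Omega_i$, called the window of $i$. In particular, $\W\e=\e$, where $\e$ is the all-ones vector. The symmetry of $\K$ will play no role. Inequalities between vectors or matrices are meant entrywise.

With step size $\gamma>0$, PnP-ISTA for \eqref{eq:prob} is the iteration
\begin{equation}
\label{eq:iter}
\x_{k+1} = \W\big(\x_k-\gamma \A^\top(\A\x_k-\y)\big) = \P\x_k+\q,
\end{equation}
where
\begin{equation*}
\Q=\W\A^\top\!\A, \qquad \P=\W-\gamma\Q, \qquad \q=\gamma\W\A^\top\y .
\end{equation*}
The problem is to find $\delta>0$ such that $(\x_k)$ converges for every $\gamma\in(0,\delta)$ and every $\x_0$.

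\section{Convergence Results}
\label{sec:results}

It is pointed out in \cite{GC} that bounding the Euclidean norms of $\W$ and $\I-\gamma\A^\top\!\A$ cannot, in general, show that $\P$ is a contraction. An averaging operator is better measured in the maximum norm, whose induced matrix norm is
\begin{equation*}
\lVert \P \rVert_\infty=\max_i \sum_j |P_{ij}|.
\end{equation*}
For convergence it is enough that
\begin{equation}
\label{eq:crit}
\lVert \P^r \rVert_\infty<1 \quad \text{for some integer } r\geqslant 1.
\end{equation}
Indeed, $\lVert \P^k\rVert_\infty$ then decays geometrically by submultiplicativity, so
$\x_k=\P^k\x_0+\sum_{l=0}^{k-1}\P^l\q$
tends to $\sum_{l=0}^{\infty}\P^l\q$. The rate is geometric and the limit does not depend on $\x_0$.

The following hypotheses are exactly those of \cite{GC}. The last one is the dominance condition.

\begin{assumption}
\label{asm:main}
The denoiser and the measurements satisfy:
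\begin{enumerate}[label=\upshape(\roman*),ref=\thetheorem(\roman*)]
\item\label{asm:W} $W_{ij}>0$ if $j\in\Omega_i$, and $W_{ij}=0$ otherwise.
\item\label{asm:A} $\A\geqslant 0$.
\item\label{asm:Q} $\sum_{j\in\Omega_i}Q_{ij}>\sum_{j\notin\Omega_i}Q_{ij}$ for every pixel $i$.
\end{enumerate}
\end{assumption}

They imply that $\Q\geqslant0$ and $\Q\neq0$. Let $w>0$ be the smallest nonzero entry of $\W$, and let $L>0$ be the largest row sum of $\Q$. The main theorem of \cite{GC} asserts that some $\delta>0$ exists; we show that $\delta=2w/L$ works.

\begin{theorem}
\label{thm:main}
Under Assumption \ref{asm:main}, PnP-ISTA converges from every $\x_0$ whenever $0<\gamma<2w/L$.
\end{theorem}

To see why, take an image whose pixels are black ($-1$) or white ($+1$). If the window of $i$ contains a black pixel, averaging pulls pixel $i$ below $1$, and a small gradient step cannot bring it back. If the window is entirely white, averaging leaves the pixel at $1$, and Assumption \ref{asm:Q} says precisely that the term $-\gamma\Q$ lowers it, even when everything outside the window is black. Hence $\P$ sends the vertices of the cube $[-1,1]^n$ into its interior.

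The dominance condition is thus needed only because a window cannot see the whole image. Repeated denoising usually does see the whole image. We say that $\W$ is primitive if $\W^r>0$ for some $r\geqslant1$. NLM with windows of size $3\times3$ or larger is primitive: each window contains its center and the adjacent pixels, so any two pixels are joined by a walk of exactly $n$ steps with positive weights.

\begin{theorem}
\label{thm:primitive}
Let $\W$ be primitive, and let $\A\geqslant0$ be nonzero. Then, for some $\delta>0$, PnP-ISTA converges from every $\x_0$ whenever $0<\gamma<\delta$.
\end{theorem}

This statement is contained in \cite[Corollary 1.2]{BC}. Its proof below is independent of the proof of Theorem \ref{thm:main}. For NLM, it gives a second route to the theorem of \cite{GC}, one that never separates the inside of a window from the outside.

\section{Discussion}
\label{sec:disc}

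The proof in \cite{GC} relies on Gershgorin's theorem and the spectral radius criterion. It treats the left endpoint of each disk by a continuity argument. For the right endpoint, it splits the row into three groups of entries, fixes signs by a second continuity argument, and computes a slope. The bound $\delta$ is then a minimum over two families of thresholds. The disks lie in the open unit disk exactly when $\lVert\P\rVert_\infty<1$, so this inequality is implicit in \cite{GC}. Our proof reaches it by two one-line estimates on $\W\s$ and $\Q\s$ for a sign vector $\s$, without determining the sign of any entry of $\P$. A geometric series then replaces both spectral results. The positivity of the diagonal of $\W$, which \cite{GC} uses for the left endpoints, is not needed.

The proof in \cite{BC} uses the Perron--Frobenius theorem, the analyticity and derivative of a simple eigenvalue, the continuity of the remaining eigenvalues, and the spectral radius criterion. It gives no value for $\delta$, and it requires primitivity, which Assumption \ref{asm:main} does not imply (take $\W=\A=\I$ with $n\geqslant2$). Our proof of Theorem \ref{thm:primitive} replaces those tools by a telescoping sum and the continuity of polynomials. We note that \cite{BC} also treats ADMM and certain matrices with negative entries, which we do not consider.

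The bound $2w/L$ is small when some weights are small, but a general bound in terms of $w$ and $L$ cannot be much better. The constant $2$ cannot be increased, since for $\W=\A=\I$ we have $w=L=1$ and $\P=(1-\gamma)\I$. To see that the factor $w$ is needed, let $0<\varepsilon\leqslant1/4$ and
\begin{gather*}
\W=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix}
\otimes\begin{pmatrix}3/4&1/4\\3/4&1/4\end{pmatrix},\\
\A=\begin{pmatrix}1&0&0&2\\0&2&1&0\end{pmatrix}.
\end{gather*}
This $\W$ comes from the symmetric kernel $\K=\mathrm{diag}(3,1,3,1)\W$, and each window is the whole image. Assumption \ref{asm:main} holds, with $w=\varepsilon/4$ and $L=15/4$. For $\s=(1,1,-1,-1)^\top$ we have $\A^\top\!\A\s=(-1,2,1,-2)^\top$, and hence
\begin{equation*}
\P\s=(1-2\varepsilon)(1+\gamma/4)\,\s .
\end{equation*}
With $\y=0$ and $\x_0=\s$, the iterates therefore diverge for every $\gamma>16\varepsilon=64w$. At $\varepsilon=0$, where the windows are $\{1,2\}$ and $\{3,4\}$, they diverge for all $\gamma>0$. So dominance and primitivity cannot both be dropped.

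For inpainting, the maximum norm also gives step sizes of practical magnitude. Suppose, as in \cite{GC}, that Assumption \ref{asm:W} holds and that every window meets the set $\Gamma$ of observed pixels. Here $\P$ is $\W$ with the columns in $\Gamma$ multiplied by $1-\gamma$, so
\begin{equation*}
\sum_j|P_{ij}|=1-\big(1-|1-\gamma|\big)\sum_{j\in\Gamma}W_{ij}<1
\end{equation*}
for $0<\gamma<2$. This includes the range $0<\gamma<1$ of \cite[Theorem 5]{GC}. The larger range was obtained by other methods, and with a weaker condition on $\Gamma$, in \cite{ACK,BC}.

\section{Conclusion}
\label{sec:conc}

The convergence of PnP-ISTA with kernel denoisers can be read off from the action of the iteration matrix on black-and-white images and, for primitive denoisers, on the white image alone. Two questions remain:\\
\indent (i) For deblurring with a normalized nonnegative blur, do the iterates converge for all $0<\gamma<2$, as the conjecture in \cite{BC} predicts for primitive denoisers?\\
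\indent (ii) The maximum norm does not depend on $\W$. Can this be used to prove convergence when the weights are recomputed at every iteration?

\section{Proofs}
\label{sec:proofs}

\begin{proof}[\underline{Proof of Theorem \ref{thm:main}}]
Fix a pixel $i$ and a vector $\s\in\{-1,1\}^n$. If $s_j=-1$ for some $j\in\Omega_i$, then $(\W\s)_i\leqslant1-2w$, and so
\begin{equation*}
(\P\s)_i\leqslant 1-2w+\gamma L<1 .
\end{equation*}
Otherwise $\s$ equals $1$ on $\Omega_i$. Then $(\W\s)_i=1$ and, by Assumption \ref{asm:Q},
\begin{equation*}
(\P\s)_i\leqslant 1-\gamma\sum_{j\in\Omega_i}Q_{ij}+\gamma\sum_{j\notin\Omega_i}Q_{ij}<1 .
\end{equation*}
The maximum of $(\P\s)_i$ over the finitely many pairs $(i,\s)$ is $\lVert\P\rVert_\infty$. Hence \eqref{eq:crit} holds with $r=1$.
\end{proof}

\begin{proof}[\underline{Proof of Theorem \ref{thm:primitive}}]
Choose $r$ with $\W^r>0$. Since $\e-\P\e=\gamma\Q\e$, telescoping gives
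\begin{equation*}
\P^r\e=\e-\gamma\z, \qquad \z=(\I+\P+\dots+\P^{r-1})\Q\e .
\end{equation*}
At $\gamma=0$ we have $\P^r=\W^r>0$ and $\z\geqslant\W^r\A^\top\!\A\e>0$, because $\A^\top\!\A\e$ is nonnegative and nonzero. The entries of $\P^r$ and $\z$ are polynomials in $\gamma$, so they remain positive on some interval $(0,\delta)$. On this interval, $\P^r$ is a positive matrix with row sums $1-\gamma z_i<1$. Hence \eqref{eq:crit} holds.
\end{proof}

\end{document}
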